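# Decoys, Oaths, and Deposits: Tight Bounds for Sealed Counter-Collusion Contracts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong et al. (CCS 2017) verify an outsourced computation by hiring two rational clouds and setting them against each other. Each cloud must deposit more than the fee of a trusted arbiter, and the analysis covers one particular collusion agreement. We determine, up to constant factors, how small the deposit can be when a broad class of agreements is covered.

Suppose the task costs $c$ and has a hard-to-guess result, the arbiter is available by lot with probability $q\le 1/2$, and a cloud's payment varies by at most a stake $S\ge c$. Put $p=c/S$. We study *sealed* contracts, which disclose no cloud's messages before settlement. The clouds may use any mediator and any side payments, even ones funded by an outsider. The mediator cannot run the task or observe the client's channels, output or payments.

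For the best contract, the worst-equilibrium probability that the client misses the correct result lies between $\frac1{50}\min\{1,p\,q^{-p/30}\}$ and $108\,p\,q^{-216p}$. A small constant failure probability therefore requires, and is achieved by, a stake of $\Theta(c\log(1/q)/\log\log(1/q))$. Spot-checking needs $c/q$. If the mediator cannot move money, a stake slightly above $2c$ gives zero failure for every $q>0$.

## KEYWORDS

Verifiable Computing; Collusion; Deposits; Game Theory; Lower Bounds

## 1 INTRODUCTION

A client can check an outsourced computation by giving it to two clouds and comparing the answers. The check is useless if the clouds agree to skip the work. Dong, Wang, Aldweesh, McCorry and van Moorsel [5] study this problem through three contracts. Their Prisoner's contract rewards a cloud that breaks such an agreement. Their Colluder's contract makes the agreement binding. Their Traitor's contract lets a cloud honour it in public and deliver the true result in secret. A trusted third party (TTP) settles disputes by recomputing the task.

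**A Cost Analysis** If the task costs a cloud $c$ and the TTP charges $ch$, the contracts of [5] need a deposit $d>c+ch$. The capital that a cloud must lock up thus grows linearly with the price of trusted computation. Dong et al. ask for more efficient deposits and suggest pooling or insurance.

A simple form of insurance is to pay a retainer $q\cdot ch$ for a TTP that is available with probability $q$. Used for spot checks [3, 13], this does not help. A cloud computes only if it has at least $c/q$ at stake, so a retainer of $O(c)$ again forces a stake of $\Omega(ch)$.

**Problem Statement** We ask how much must be at stake when the TTP is available with probability $q$. The client should obtain the result in every equilibrium, whatever side contract the clouds have signed. We retain the limitation on which the Traitor's contract relies: the side contract does not see what passes between a cloud and the client. We also admit bribes from outsiders, which [5] excludes.

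**The Idea** The client runs a random number of rounds and checks each cloud against what the other says one round later. The TTP checks only the last possible round, which is rarely reached. One might expect backward induction to make both clouds compute at once.

A mediator can obstruct this induction. It offers a cloud a value that is correct with probability about $1-p$, where $p=c/S$ and $S$ is the stake. Checking that value is not worth $c$. So with probability about $p$, a cloud holds a decoy and will never compute. This possibility gives its partner a reason to wait, and the chance of a waiting partner is a further reason to wait. The probability that nobody computes grows by a factor $1+\Theta(p)$ each time $q$ is halved. We show that the mediator can always achieve this growth and that the client can prevent anything faster.

**Contributions** All results are for the model of Section 3. Contracts are sealed, the TTP's availability is drawn in advance, and the clouds are risk neutral and exactly rational.

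The **Ladder contract** handles communication without side payments. For every $q>0$ and a large result space, a stake slightly above $2c$ makes the output correct in every equilibrium (Theorem 5.2).

The **Decoy contract** is the colluders' reply. Against every sealed contract with $q\le1/2$, whatever its rounds and private signals, it has an equilibrium with failure probability at least $\frac1{50}\min\{1,p\,q^{-p/30}\}$ (Theorem 6.4). The attack may need an outside sponsor, whose expected cost is $O(S)$.

The **Oath contract** has failure probability at most $108\,p\,q^{-216p}$ against every side contract, however well funded, if there are at least $1/p$ possible results (Theorem 7.3).

The last two theorems form our main result. With wages and retainer of order $c$, the deposit needed for a small constant failure probability is

$$\Theta\!\left(c\,\frac{\log(ch/c)}{\log\log(ch/c)}\right).$$

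Failure includes receiving no answer. The constants are large, so the improvement is asymptotic. Section 8 explains which guarantees of [5] are given up.

## 2 PRELIMINARIES

### 2.1 Games and Strategies

All games are finite and have perfect recall. An *equilibrium* is a Nash equilibrium in mixed strategies, so one always exists. Our positive results hold for all equilibria, including the sequential equilibria used in [5]. The clouds are $C_1$ and $C_2$, and $C_{-i}$ is the partner of $C_i$.

### 2.2 Martingales

We use Doob's inequalities [18, Chapter 14]. Let $M_1,\dots,M_R$ be a martingale for a filtration $(\mathcal F_t)$. Then $\|\max_t|M_t|\|_2\le2\|M_R\|_2$. If $M$ is nonnegative and $x>0$, then

$$\Pr[\max_{s\ge t}M_s\ge x\mid\mathcal F_t]\le M_t/x .$$

## 3 ADVERSARY MODEL AND ASSUMPTIONS

The client is honest and the task is a black box. Its result $y$ is uniform on a set $Y$ of size $n\ge2$, independently of all other randomness. At any of its moves, a cloud may *compute*: it pays $c>0$ and learns $y$, unobserved.

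*Definition 3.1.* A **sealed contract** with stake $S$ and availability $q$ draws a seed $\omega$ from a finite set. The seed fixes private signals for each of $R$ rounds, and a bit $A$ with $\Pr[A=1]\le q$. In each round:

1. each cloud receives its signal;
2. the clouds may talk;
3. each cloud *seals* a message, that is, sends it privately to the client.

After the last round, the TTP supplies $y$ if $A=1$. The payments and the output, which lies in $Y\cup\{\bot\}$, are functions of $\omega$, the sealed messages and, if $A=1$, of $y$. Each cloud's net payment lies in an interval of length $S$.

Signals may be arbitrarily correlated with each other and with $A$. They may not depend on earlier sealed messages.

*Definition 3.2.* A **side contract** is a finite randomized protocol run by a trusted mediator. The mediator exchanges private messages with the clouds in each talk phase, and once more after the last round. It then makes arbitrary positive or negative payments, determined by its coins and its transcript. It observes nothing else and cannot compute $y$.

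Plain conversation is a special case. So is the Colluder's contract, whose inputs are values that the clouds post publicly. A cloud's payoff is the sum of its two payments, less $c$ if it computed.

*Definition 3.3.* The **risk** of a sealed contract is the supremum of $\Pr[\text{output}\ne y]$ over all side contracts and all equilibria of the resulting game.

We use two observations throughout. First, given that nobody has computed yet, $y$ is uniform and independent of $\omega$ and the play so far. Second, a cloud can *bluff*: instead of computing, it draws a private uniform $\tilde y$ and continues as if it had obtained $\tilde y$. Until someone else accesses $y$, this leaves the distribution of all messages unchanged.

## 4 MONETARY VARIABLES

- $c$: the cost of computing.
- $ch$: the TTP's fee. Availability $q$ costs $q\cdot ch$ in expectation.
- $d$: a cloud's deposit.
- $w\ge c$: a cloud's wage.
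- $S\ge c$: the stake. If net payments lie in $[-d,w]$, then $S=w+d$.
- $p$: shorthand for $c/S$.

## 5 THE LADDER CONTRACT

### 5.1 The Contract

We first treat clouds that can talk but cannot make enforceable promises. One cloud is made the judge of the other, and usually neither knows which is which. There is one round. Let $K=\lceil2/q\rceil$, $\alpha=q/2$ and $0<\beta\le\alpha(w+d)$.

1. The client draws $j$ uniformly from $\{0,\dots,K-1\}$. It privately gives the even one of the ranks $j,j+1$ to $C_1$ and the odd one to $C_2$. Rank $j$ is the *senior* and rank $j+1$ the *junior*.
2. If $j=0$ then $A=1$. Otherwise $A=1$ with probability $\alpha$.
3. Each cloud seals an answer. The *reference* is $y$ if $A=1$, and the senior's answer otherwise. The client outputs the reference.
4. A cloud of positive rank whose answer differs from the reference receives $-d$. Any other cloud receives $w$.
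5. If the junior's answer differs from the reference, the senior also receives $\beta$.

### 5.2 The Game and Analysis

If some conversation could persuade a cloud to stop working, its senior would imitate that conversation to collect $\beta$. The imitation is safe, because the senior's own judge cannot be persuaded. This gives an induction on the rank.

LEMMA 5.1. *Let $w+d>2cn/(n-1)$, and let the side contract make no payments. In every equilibrium, each rank $k\ge1$ computes and answers $y$ with probability 1, both (a) in equilibrium play and (b) against any partner that does not compute before the sealing step.*

THEOREM 5.2. *Under these assumptions, for every $0<q\le1$, the Ladder contract has availability $q$ and stake $w+d+\beta$, and outputs $y$ in every equilibrium.*

With $w=c$ and large $n$, a deposit slightly above $c$ suffices, whatever $ch$ is. A lower bound that grows as $q\to0$ must therefore use side payments. The proofs are in Appendix A.

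## 6 THE DECOY CONTRACT

### 6.1 The Contract

Fix any sealed contract with $0<q\le1/2$. The mediator would like to release the clouds from waiting as an audit becomes more likely. The difficulty is that it sees neither their signals nor $A$. Moreover, a cloud cares about its partner's belief about $A$, the partner's belief about that belief, and so on. We compress this hierarchy into one number per cloud and round.

Let $\mathcal F^i_t$ be generated by the signals of $C_i$ up to round $t$. Call $C_i$ *hot* from the first round in which $\Pr[A=1\mid\mathcal F^i_t]>p/4$. Let $H_i$ be the event that it ever becomes hot. By Doob's inequality, $\Pr[H_i]\le4q/p$.

LEMMA 6.1. *There are $W_1,W_2\ge0$, with $W_i$ a function of the signals of $C_i$, such that the martingales $M^i_t=\mathbb E[W_{-i}\mid\mathcal F^i_t]$ satisfy*

$$W_i=\mathbf 1_{H_i}+\tfrac14\max_tM^i_t,\qquad \mathbb E\big[(\max_tM^i_t)^2\big]\le64q/p .$$

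Thus $M^i_t$ is a forecast of something the partner will eventually know, and the mediator can elicit it by a bet. Set

$$\lambda=\frac p{20},\qquad x_\ell=\frac{p}{2^{\ell+1}},\qquad L=\max\left\{0,\left\lfloor\log_4\frac{p^3}{2048q}\right\rfloor\right\}.$$

The contract uses a large constant $\Lambda$.

1. In round 1 the mediator secretly draws a mode, with probability proportional to its weight below. It tells each cloud only its own role.

| Mode | Weight | Roles |
|---|---|---|
| Check | $1$ | both work |
| Share$_i$, $i=1,2$ | $2/p$ each | $C_i$ works, $C_{-i}$ copies |
| Double decoy | $1$ | both copy |
| Decoy$_i$, $i=1,2$ | $1$ each | $C_i$ waits, $C_{-i}$ copies |
| Delay$_\ell$, $1\le\ell\le L$ | $\lambda(1+\lambda)^{\ell-1}$ | both wait |

2. Each worker returns a value. Then each copier receives a value $r$. In a Share mode this is the worker's value. Otherwise it is a uniform element of $Y$.
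3. In every round until an alarm, each waiter $C_i$ reports a number from the finite range of $M^i_t$. In mode Delay$_\ell$, the mediator sends both clouds an *alarm* as soon as a report is at least $x_\ell$. Other modes have no alarm.
4. After the last round, each copier $C_i$ announces a number from the range of $W_i$.
5. In mode Check, both clouds are fined $\Lambda$ if their values differ. In mode Decoy$_i$, cloud $C_i$ is fined $\Lambda\sum_t(\text{report}_t-\text{announcement})^2$.

### 6.2 The Game and Analysis

Call a strategy of $C_i$ *obedient* if it follows three rules:

- As a worker, it computes and returns $y$.
- As a copier, it never computes, and announces $W_i$.
- As a waiter, it reports $M^i_t$, and does not compute unless it is hot or has received an alarm.

Obedience does not restrict the sealed messages. Call a play *quiet* for a waiter if no alarm is ever sent, $A=0$, and its partner either is a copier or never becomes hot. In a quiet play with an obedient partner, nobody else learns $y$, so bluffing is as good as computing.

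LEMMA 6.2. *Suppose reports are truthful. Condition on signals of $C_i$ up to round $t$ at which it is not hot, on its being a waiter, and on no alarm in rounds $1,\dots,t$. Then the play is quiet for $C_i$ with probability at least $1-p$.*

LEMMA 6.3. *For sufficiently large $\Lambda$, the game has an equilibrium in obedient strategies.*

THEOREM 6.4. *Every sealed contract with stake $S\ge c$ and availability $0<q\le1/2$ has risk at least*

$$\tfrac1{50}\min\{1,\;p\,q^{-p/30}\}.$$

We do not claim that the attack is profitable for the clouds alone. A rival of the client can make it so. The rival collects the fines and pays each cloud, up front, its expected fine plus $S+c$. Each cloud then does at least as well as in any play without the side contract, and the rival's expected cost is $2(S+c)$. The proofs are in Appendix B.

## 7 THE OATH CONTRACT

### 7.1 The Contract

The client asks each cloud for two predictions: which value its partner will vouch for, and whether the partner will vouch at all. The second prediction limits the use of decoys. A cloud can learn whether its partner has computed by testing the value it was handed, and the contract pays for that knowledge.

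Let $S=w+d$, $K=\lceil\log_2(1/q)\rceil$ and $0<\theta\le p^2$.

1. The client draws $T\in\{1,\dots,K+1\}$ with $\Pr[T\ge t]=2^{1-t}$. It sets $A=1$ exactly when $T=K+1$.
2. In round $t\le K$, both clouds are told whether $T\ge t$. If so, $C_i$ seals an *oath* $o^i_t\in Y\cup\{\bot\}$, a *guess* $g^i_t\in Y$ and a *bit* $b^i_t$. Otherwise the round is ignored.
3. If $T=K+1$, the TTP takes the place of both clouds: $o^1_{K+1}=o^2_{K+1}=y$.
4. Each cloud receives $w$ less the following fines, which go to the client.
   - (a) $S/2$, if $T\ge2$ and $g^i_{T-1}\ne o^{-i}_T$.
   - (b) $S/4$, if $T\ge2$ and $b^i_{T-1}\ne\mathbf 1[o^{-i}_T\ne\bot]$.
   - (c) If $T=K+1$: $S/(4K)$ for each of its *false* oaths, meaning those outside $\{y,\bot\}$, and $\theta S/(4K)$ for each of its oaths equal to $\bot$.
5. The client outputs $o^1_1$ if it is not $\bot$, and $o^2_1$ otherwise.

The fines total at most $S$, and $\Pr[A=1]=2^{-K}\le q$. Fewer than two rounds are played on average.

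If both clouds compute at once and always seal $(y,y,1)$, nobody is fined. For $S\ge16c$ this is an equilibrium in the absence of a side contract, since an uninformed first guess costs at least $S/16$ in expectation.

### 7.2 The Game and Analysis

Fix any side contract and any equilibrium. Let $P$ be the law of the play conditional on $T=K+1$. For each $s\ge t$, the play through round $t$ has this same law conditional on $T=s$.

The *view* of $C_i$ in round $t$ is its private history, including its coins and the message it is about to seal. We define three events:

- $D^i_t$: cloud $C_i$ has computed by the time it seals in round $t$. By convention, $D^i_{K+1}$ always holds.
- $N_t$: neither cloud has computed by then.
- $I^i_t$: cloud $C_i$ is *idle*, meaning that it has not computed by then and $b^i_t=0$.

LEMMA 7.1. *Under $P$, a cloud that has computed swears $y$ almost surely, and each oath is false with probability at most $\theta$.*

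LEMMA 7.2. *Let $n\ge1/p$ and $\delta=18p$. Let $E$ be an event determined by the view of $C_i$ in round $t\le K$.*

*(a) If $E\subseteq I^i_t$, then $P[E\cap D^{-i}_{t+1}]\le\delta P[E]+\delta^2$.*

*(b) If $E\cap I^i_t=\emptyset$, then $P[E\cap N_t]\le\delta P[E]+\delta^2$.*

THEOREM 7.3. *If $0<q\le1/2$ and $n\ge S/c$, the Oath contract has risk at most*

$$108\,p\,q^{-216p}.$$

*In every equilibrium of every side contract, it outputs a wrong element of $Y$ with probability at most $2\theta$.*

Lemma 7.2 says that a cloud is either nearly sure that its partner will not have computed by the next round, or nearly sure that someone already has. Two idle clouds can therefore leave that state only at rate $O(p)$. Almost nobody is idle in round $K$, which limits how many can be idle in round 1. The deviations used in the proof are invisible to the mediator, so the size of the side payments plays no role. The proofs are in Appendix C.

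## 8 OVERHEAD AND COST

COROLLARY 8.1. *Fix $0<\varepsilon<1/50$. Let $Q=\ln(1/q)$ be sufficiently large and let $n\ge250Q$. Every sealed contract with availability $q$ and risk at most $\varepsilon$ has $S>cQ/(30\ln Q)$. The Oath contract with $S=250\,cQ/\ln Q$ has risk at most $\varepsilon$.*

**Deposit** Take $w=c$ and $q=\gamma c/ch$ for a constant $\gamma>0$. The client's expected outlay is at most $(2+\gamma)c$, and Corollary 8.1 gives the deposit stated in the introduction.

The order cannot be improved by using forfeited deposits to buy more availability. Suppose $w=O(c)$, net payments lie in $[-d,2w+d]$, and $q\cdot ch\le2(w+d)=S$. Then either $S>\sqrt{c\cdot ch}$, or $q\le\sqrt{c/ch}$ and Corollary 8.1 applies.

**What Is Given Up** Unlike [5], our contracts call the TTP with a small probability even when the clouds are honest. They also use small incentives, namely $\beta$ and clause 4(c), so the proofs need exact rationality. Finally, an honest cloud can be fined when its partner misbehaves. This last feature is unavoidable below the spot-checking stake.

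PROPOSITION 8.2. *Suppose a sealed contract, with no side contract, has an equilibrium $(\sigma_1,\sigma_2)$ in which $C_1$ always computes. Suppose that no strategy of $C_2$ lowers the expected payment earned by $\sigma_1$. Then $S\ge c/q$.*

Both proofs are in Appendix D.

## 9 RELATED WORK

**Game theory and verifiable computation** The closest work is [5], from which we take the setting, the bonus for a partner's error, and the secret delivery. Fines and random audits are studied in [3, 13]. Refereed protocols [4, 12] make arbitration itself cheap by inspecting the computation. They assume, respectively, one honest server and the absence of binding side agreements. We treat the task as a black box and allow such agreements.

**Rare access to ground truth** Gao et al. [6] show that many peer-prediction mechanisms need at least as many spot checks as direct checking. Hierarchies of many agents can need fewer [2]. Ichihashi et al. [9] use monitoring chains and randomized assignments to make effort the unique outcome.

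The private ranks in Section 5 come from the email game [15] and from rank uncertainty in teams [7]. Our addition there is that the induction survives mediated communication. A random last round appears in rational secret sharing [8], and scoring against a later report appears in self-resolving prediction markets [17].

**Smart collusion** Kelkar et al. [11] show that unconditional security is impossible against colluders who can punish whistleblowing by contract, and give protection against bounded collusion deposits. Our upper bound allows unbounded deposits. It does not conflict with their result, because our mediator cannot observe the client's reaction.

**Other Related Work** Secret tests of a monitor, as in the Check mode, appear in [14]. The Delay modes resemble a reputational war of attrition [1], with the decoy holder as the commitment type. Bounds on contagion through higher-order beliefs go back to [10]. Lemma 6.1 is a two-filtration version of the iteration of Rubio de Francia [16]. We know of no earlier bound of the form $p\,q^{-\Theta(p)}$, in either direction.

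## 10 CONCLUSION AND FUTURE WORK

For sealed contracts, the stake needed for a small constant risk is $\Theta(c\log(1/q)/\log\log(1/q))$. Below this order, a sponsor can buy a failing equilibrium for $O(S)$ in expectation. Above it, no side contract in our model succeeds at any price.

We have not determined the leading constant. It is also open whether a client can do better by responding to sealed messages before settlement, and how the bounds change if the mediator can run the task itself.

## A ANALYSIS OF THE LADDER CONTRACT

### Proof of Lemma 5.1

Fix an equilibrium and a rank $k\ge1$, and assume the lemma for all smaller positive ranks. Let $e$ and $e'$ be the probabilities that rank $k$ answers wrongly given $j=k-1$ and $j=k$, respectively. Put $e'=0$ if $k=K$.

*Step 1: against any talking strategy $\tau$ that does not compute, rank $k$ errs with probability at most $e$.*

Let rank $k-1$ deviate by talking according to $\tau$ and then, if $k\ge2$, computing and answering $y$. This adds no computing cost, by part (a) for rank $k-1$.

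If $k\ge2$ and $j=k-2$, the reference is still $y$. It comes from the TTP when $k=2$, and part (b) for rank $k-2$ applies otherwise. So the deviator is not fined.

If $j=k-1$, the reference is $y$ with or without the deviation, and the deviator is not fined. Its expected bonus changes from $\beta e$ to $\beta$ times the error probability of rank $k$ against $\tau$. The deviation is not profitable, which proves the claim.

*Step 2: given either $j=k-1$ or $j=k$, rank $k$ answers without computing with probability at most $en/(n-1)$.*

Call this probability $\mu$, and let $\tau$ be the bluffing version of the partner's equilibrium strategy. Until rank $k$ computes, it cannot distinguish the two. Against $\tau$ it therefore answers without computing with probability $\mu$, and it is then wrong with probability $1-1/n$. Step 1 gives $\mu(1-1/n)\le e$.

*Step 3: $e=e'=0$.*

Let rank $k$ deviate by talking as before, then computing if necessary and answering $y$. Given $j=k-1$, its expected payment rises by $(w+d)e$. Given $j=k$, it avoids expected fines of $\alpha(w+d)e'$ and loses an expected bonus of at most $(1-\alpha)\beta e'$. All values of $j$ are equally likely, so Step 2 and the equilibrium condition give

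$$\Big(w+d-\frac{2cn}{n-1}\Big)e+\big(\alpha(w+d)-(1-\alpha)\beta\big)e'\le0 .$$

Both coefficients are positive, so $e=e'=0$. With Step 2 this gives (a). By Step 1, rank $k$ never errs against a partner that does not compute while talking. This is possible only if rank $k$ computes, which gives (b). □

### Proof of Theorem 5.2

We have $\Pr[A=1]\le1/K+\alpha\le q$, and payments lie in $[-d,w+\beta]$. The reference comes from the TTP or from a senior of positive rank. By Lemma 5.1 it equals $y$. □

## B ANALYSIS OF THE DECOY CONTRACT

### Proof of Lemma 6.1

Consider pairs $W=(W_1,W_2)$ of nonnegative functions of the respective clouds' signals, with $\|W\|=\max_i\|W_i\|_2$. Define

$$\Phi(W)_i=\mathbf 1_{H_i}+\tfrac14\max_t\mathbb E[W_{-i}\mid\mathcal F^i_t].$$

Pointwise, $|\Phi(W)_i-\Phi(W')_i|\le\frac14\max_t|\mathbb E[W_{-i}-W'_{-i}\mid\mathcal F^i_t]|$. Doob's $L^2$ inequality gives $\|\Phi(W)-\Phi(W')\|\le\frac12\|W-W'\|$, so $\Phi$ has a fixed point $W$.

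It satisfies $\|W\|\le\sqrt{4q/p}+\frac12\|W\|$, so $\|W\|\le4\sqrt{q/p}$. A second use of Doob's inequality gives $\|\max_tM^i_t\|_2\le8\sqrt{q/p}$. □

### Proof of Lemma 6.2

All probabilities in this proof are conditional on $\mathcal F^i_t$. Let $u=\max_{s\le t}M^i_s$, and let $X$ be the maximum of both martingales over all rounds. Since $C_i$ is not hot, $\Pr[A=1]\le p/4$.

If $u\ge x_1$, every Delay mode would already have sent an alarm. The mode is then Decoy$_i$. It is independent of $\omega$, and the play is quiet unless $A=1$.

Now let $u<x_1=p/4$. Then $\Pr[H_{-i}]\le\mathbb E[W_{-i}]=M^i_t\le p/4$. Define

$$G(x)=1+\sum_{\ell\le L:\;x_\ell>x}\lambda(1+\lambda)^{\ell-1}=(1+\lambda)^{\#\{\ell\le L:\;x_\ell>x\}}.$$

This is the total weight of the modes in which $C_i$ waits and reports up to $x$ cause no alarm. The conditioning event has weight at most $G(u)$. The quiet event is contained in it and has weight at least $\mathbb E[G(X)\mathbf 1_{A=0}(1-\mathbf 1_{H_{-i}})]$.

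Let $J=\#\{\ell\le L:u<x_\ell\le X\}$. Then $1\ge G(X)/G(u)=(1+\lambda)^{-J}\ge1-\lambda J$. So the required probability is at least

$$1-p/4-p/4-\lambda\,\mathbb E[J].$$

For $x>u$, Doob's inequality gives $\Pr[\max_sM^i_s\ge x]\le u/x$. Also $\max_sM^{-i}_s\le4W_{-i}$, so Markov's inequality gives $\Pr[\max_sM^{-i}_s\ge x]\le4u/x$. Hence $\mathbb E[J]\le\sum_{x_\ell>u}5u/x_\ell\le10$. Since $\lambda=p/20$, the lemma follows. □

### Proof of Lemma 6.3

Restrict both clouds to obedient strategies and take an equilibrium of this finite game. It suffices to show that, against an obedient partner, any pure strategy $\sigma$ of $C_i$ does no better than some mixture of obedient strategies.

*Messages to the mediator.* The expected fine of $\sigma$ is $\Lambda\varphi(\sigma)$, where $\varphi$ does not depend on which obedient strategy the partner uses.

The contribution of mode Check vanishes exactly when $\sigma$ always returns $y$ as a worker. This requires computing.

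In mode Decoy$_i$, the report $\rho_t$ is a function of the cloud's signals and possibly of $y$, which is independent of $\omega$. Therefore

$$\mathbb E[(\rho_t-W_{-i})^2]=\mathbb E[(\rho_t-M^i_t)^2]+\mathbb E[(M^i_t-W_{-i})^2].$$

Every alarm-free history that a waiter can reach in a Delay mode is also reached with positive probability in mode Decoy$_i$. So $\sigma$ minimizes $\varphi$ exactly when its returned values and reports are almost surely obedient.

There are finitely many pure strategies, so every other one exceeds the minimum by at least some $\kappa>0$. The rest of the payoff varies by at most $S+c$. Choose $\Lambda>(S+c)/\kappa$. We may then assume that $\sigma$ minimizes $\varphi$.

A copier's announcement does not affect its own payoff, so we may assume that it is truthful. We may also assume that copiers and waiters compute only just before sealing, since their other moves do not use $y$.

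*Copiers.* A copier's value $r$ is uniform and independent of $\omega$ in every mode. Until it computes, it therefore assigns probability $2/(2+2/p)\le p$ to the modes in which $r$ is a decoy.

Whenever $\sigma$ would compute, let it use $r$ as the result instead. In a Share mode the play is unchanged. In the other modes the cloud loses at most $S$. It saves $c=pS$, so it is no worse off.

*Waiters.* Whenever $\sigma$ would compute while not hot and before any alarm, let it bluff instead. Its reports and fines are unchanged.

Whether the play is quiet depends only on $\omega$ and the mode. In a quiet play, neither the partner nor the client accesses $y$, so the expected payment is unchanged. By Lemma 6.2, other plays have conditional probability at most $p$, and in them the cloud loses at most $S$. Again it saves $c$.

The resulting strategy is a mixture of obedient ones. □

### Proof of Theorem 6.4

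Consider the equilibrium of Lemma 6.3 and put $\Gamma=(1+\lambda)^L$. The total weight of all modes is $3+4/p+\Gamma\le7/p+\Gamma$. The Double decoy and Delay modes together have weight $\Gamma$.

We claim that in each of these modes, with probability at least $1/2$, nobody computes and $A=0$. For Double decoy this follows from $q\le1/2$. Delay modes exist only if $L\ge1$, and then $4^L\le p^3/(2048q)$. With $X$ as above, Lemma 6.1 gives

$$\Pr[X\ge x_L]\le\frac{128q}{p\,x_L^2}=\frac{512\cdot4^Lq}{p^3}\le\frac14 .$$

Also $\Pr[H_1\cup H_2\cup\{A=1\}]\le9q/p\le1/4$. Outside these events there is no alarm and nobody is hot, which proves the claim.

When nobody computes and $A=0$, the output differs from $y$ with probability at least $1/2$. The risk is therefore at least

$$\frac14\cdot\frac{p\Gamma}{7+p\Gamma}\ge\frac{\min\{1,p\Gamma\}}{32}.$$

It remains to bound $\Gamma$. We have $L\ge\log_4(1/q)-\log_4(8192/p^3)$ and $p/21\le\ln(1+\lambda)\le p/20$. The function $p\log_4(8192/p^3)$ is increasing on $(0,1]$, so it is at most $6.5$. As $21\ln4<30$,

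$$\ln\Gamma\ge\frac p{30}\ln\frac1q-0.325 .$$

The theorem follows because $e^{-0.325}/32>1/50$. □

## C ANALYSIS OF THE OATH CONTRACT

Each deviation below acts at one view of positive probability. The cloud possibly computes, changes the message it seals, and afterwards behaves as if it had done neither. The mediator's transcript, the side payments and the partner's behaviour are all unchanged. Given $T\ge t$, the value of $T$ is independent of $y$ and of the play through round $t$.

### Proof of Lemma 7.1

A cloud's oath affects its own payoff only through clause 4(c), which applies with positive probability. At a view $v$, up to a common positive factor, swearing $z\in Y$ costs $P[z\ne y\mid v]$ and sealing $\bot$ costs $\theta$.

For a cloud that knows $y$, the unique best oath is thus $y$. Any value $z$ that is sworn satisfies $P[z\ne y\mid v]\le\theta$. Averaging over $v$ completes the proof. □

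### Proof of Lemma 7.2

Views at which $C_i$ has computed contribute to neither left-hand side. Fix any other view $v$, with guess $g$ and bit $b$. Write $P_v=P[\,\cdot\mid v]$ and $o=o^{-i}_{t+1}$, and put

$$a=P_v[o\notin\{g,\bot\}],\qquad e=P_v\big[b\ne\mathbf 1[o\ne\bot]\big],\qquad f=P_v[o\notin\{y,\bot\}].$$

Since $y$ is uniform while nobody has computed,

$$P_v[N_t,\;g=y]\le1/n\le p.\tag{1}$$

Consider the following deviation. The cloud computes, keeps its oath, guesses $y$, and seals the bit $\mathbf 1[g=y]$. Its guess and bit matter only if $T=t+1$, which has conditional probability at least $1/4$. In that case, the probability of fine (a) falls by $a-f$, and the probability of fine (b) changes from $e$ to

$$P_v[o\ne\bot,\;g\ne y]+P_v[o=\bot,\;g=y].$$

The first term is at most $a+f$, because such an oath either differs from $g$ or is false. In the second term, $o=\bot$ implies by Lemma 7.1 that the partner has not computed. So $N_t$ holds, and (1) bounds the term by $p$.

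Given $T=t+1$, the expected fine thus falls by at least

$$\tfrac S2(a-f)+\tfrac S4(e-a-f-p)=\tfrac S4(a+e-3f-p).$$

The deviation costs at most $c=pS$ and is not profitable. Hence

$$a+e\le17p+3f.\tag{2}$$

If $b=0$, Lemma 7.1 (or clause 3 when $t=K$) and (2) give

$$P_v[D^{-i}_{t+1}]\le P_v[o\ne\bot]=e\le\delta+4f .$$

If $b=1$, then $P_v[o\ne g]=a+e$, so $P_v[g\ne y]\le a+e+f$. With (1) and (2), this gives

$$P_v[N_t]\le\delta+4f .$$

Multiply by $P[v]$ and sum over the views in $E$. By Lemma 7.1, the terms $4f$ contribute at most $4\theta\le\delta^2$. □

### Proof of Theorem 7.3

The output depends only on round 1, whose unconditional law is given by $P$. A wrong element of $Y$ is output only after a false oath in that round. By Lemma 7.1 this has probability at most $2\theta$. The same lemma shows that the output is $\bot$ only on $N_1$. The failure probability is therefore at most $P[N_1]+2\theta$.

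If $p>1/216$, the claimed bound exceeds 1. So assume $\delta=18p\le1/12$. Let

$$B_t=I^1_t\cap I^2_t,\qquad u_t=P[B_t]+3\delta .$$

We have the inclusions

$$N_t\subseteq B_t\cup(N_t\setminus I^1_t)\cup(N_t\setminus I^2_t),$$

$$I^i_t\subseteq B_t\cup(I^i_t\cap D^{-i}_{t+1})\cup(N_t\setminus I^{-i}_t).$$

Lemma 7.2 bounds each parenthesized event by $\delta+\delta^2$. Hence

$$P[N_t]\le u_t,\qquad P[I^i_t]\le u_t.\tag{3}$$

Let $t<K$. If $B_t$ holds and $B_{t+1}$ does not, then either someone has computed by round $t+1$, or nobody has and some cloud has ceased to be idle. Thus

$$B_t\setminus B_{t+1}\subseteq\bigcup_i\big(I^i_t\cap D^{-i}_{t+1}\big)\;\cup\;\bigcup_i\big((I^i_t\setminus I^i_{t+1})\cap N_{t+1}\big).$$

Apply Lemma 7.2(a) in round $t$ to the first two events. Apply Lemma 7.2(b) in round $t+1$ to the last two, noting that $I^i_t\setminus I^i_{t+1}$ is determined by the view of $C_i$ in that round. By (3), each of the four events has probability at most $\delta u_t+\delta^2$. Since $\delta\le u_t/3$,

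$$u_t-u_{t+1}\le4\delta u_t+4\delta^2\le6\delta u_t .$$

In round $K$, the event $D^{-i}_{K+1}$ always holds, so Lemma 7.2(a) gives $P[I^i_K]\le\delta^2/(1-\delta)\le\delta$. Hence $u_K\le4\delta$.

Now use $1-x\ge4^{-x}$ on $[0,1/2]$ and $K-1\le\log_2(1/q)$ to obtain

$$P[N_1]\le u_1\le4\delta(1-6\delta)^{-(K-1)}\le4\delta\,q^{-12\delta}.$$

Adding $2\theta\le\delta$ gives a failure probability of at most $5\delta\,q^{-12\delta}=90\,p\,q^{-216p}$. □

## D ANALYSIS OF COSTS

### Proof of Corollary 8.1

Let $S_0=cQ/(30\ln Q)$, which is at least $c$ for large $Q$. A contract with a smaller stake also has stake $S_0$. For $p=c/S_0$ we get $p\,q^{-p/30}=30\ln Q\ge1$, so its risk is at least $1/50$ by Theorem 6.4.

For $p=\ln Q/(250Q)$, Theorem 7.3 bounds the risk by $\frac{108}{250}\,Q^{-34/250}\ln Q$, which tends to 0. □

### Proof of Proposition 8.2

Let $\tilde\sigma_i$ be the bluffing version of $\sigma_i$. The profiles $(\tilde\sigma_1,\sigma_2)$ and $(\sigma_1,\tilde\sigma_2)$ both run the two strategies on independent uniform values. They therefore give the same joint law of $\omega$ and the sealed messages.

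Payments depend on $y$ only when $A=1$, so the expected payments to $C_1$ under these profiles differ by at most $qS$. By assumption, the second profile pays $C_1$ at least its equilibrium amount. Bluffing thus loses at most $qS$ and saves $c$, and the equilibrium condition gives $qS\ge c$. □
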